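# A CRITICAL VALUE IN THE CONDITION FOR MEAN EFFICIENCY OF A SELECTION OF REGRESSION VARIABLES

Claude

*Autonomous unpublished manuscript*

**Summary**

For normal linear regression, Shibata proved that the FPE procedure is asymptotically mean efficient if the models have $o(n)$ variables and their risks satisfy $\sum_j\delta^{R_j}\to0$ for every $0<\delta<1$. We require this for one $\delta$ only, and put $\gamma=2\sigma^2\log(1/\delta)$. For $\gamma<1/4$, the worst-case asymptotic mean efficiency of FPE and AIC is found exactly, and is positive. For $\gamma\ge1/4$, the worst-case efficiency of every selection is zero. If the least risk is also $o(n)$, the supremum of the worst-case efficiency over randomized selections equals $1-2\sqrt{\gamma(1-\gamma)}$ for $\gamma\le1/17$, and is of exact order $\sqrt{1-4\gamma}$ throughout $0<\gamma<1/4$. In this whole range it exceeds the value for FPE, which vanishes linearly at $1/4$.

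*Key words:* Selection of variables, mean efficiency, FPE, exponential weights.

## 1. Introduction

Shibata [16], continuing [15], compared the expected loss of a selection with the least risk in the family of models. His Theorem 2.2 states that the ratio tends to one for the FPE procedure (Akaike [1]), and he noted the same for AIC (Akaike [2]). His hypothesis excludes families in which the number of models with risk below $r$ grows exponentially in $r$, however small the exponent. The purpose of this paper is to extend the theorem to such families, as far as any extension is possible.

Later work has relaxed the hypotheses in other ways. Li [11] and Baraud [3] dispensed with normality for families of polynomial size. Birgé and Massart [5] obtained risk bounds for arbitrarily large families, with penalties built from summable weights fixed in advance. Baraud, Giraud and Huet [4] bounded the risk of FPE by a multiple of the least risk when there are $O(\exp(ak))$ models with $k$ variables, $a<(1-\log2)/2$, and $k/n$ is small enough. For $C_p$ with known variance, Cauchois, Ali and Duchi [6] bounded the excess risk in terms of the logarithm of the number of models, with unspecified constants. Rigollet and Tsybakov [14] gave a lower bound on the excess risk of any selection, again up to a constant.

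These results count the models globally or by dimension. Shibata's sum counts them by risk, so it depends on the unknown parameter and cannot be used to construct a penalty. Local sums of a related kind appear in Mourtada, Vaškevičius and Zhivotovskiy [12], for mixtures of fixed functions. To our knowledge, neither the critical value nor the sharp efficiencies under Shibata's condition have been published.

We observe
$$y=\mu+e,\qquad \mu=X\beta,\qquad e\sim N(0,\sigma^2I_n).$$
The design $X$, the parameter $\beta$ and the finite family $J_n$ of models may depend on $n$. A model $j$ consists of $k_j<n$ linearly independent columns of $X$. Let $P_j$ be the orthogonal projection on their span, $Q_j=I-P_j$ and $b_j=\|Q_j\mu\|^2$. The loss and the risk of its least squares fit are
$$L_j=\|P_jy-\mu\|^2=b_j+\|P_je\|^2,\qquad R_j=b_j+k_j\sigma^2 .$$
Let $j^*$ minimize $R_j$, and write $R^*=R_{j^*}$ and $k^*=k_{j^*}$. A selection $\tilde j$ is a function of $X$, $J_n$, $y$ and possibly of independent random numbers. As in [16],
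$$\operatorname{eff}(\tilde j)=R^*/\mathrm EL_{\tilde j},\qquad \operatorname{a.eff}(\tilde j)=\liminf_{n\to\infty}\operatorname{eff}(\tilde j).$$

Our assumptions are that, for one number $\gamma=2\sigma^2\log(1/\delta)>0$,
$$S_n=\sum_{j\in J_n}\delta^{R_j}=\sum_{j\in J_n}\exp\{-\gamma R_j/(2\sigma^2)\}\to0,\qquad \max_{j\in J_n}k_j=o(n).\tag{1.1}$$
They imply $R^*\to\infty$. Shibata assumes (1.1) for all $\gamma>0$.

The *guaranteed efficiency* $\operatorname{g.eff}(\tilde j;\gamma)$ is the infimum of $\operatorname{a.eff}(\tilde j)$ over all $\sigma$ and all sequences $(X,\beta,J_n)$ satisfying (1.1) and $R^*=o(n)$. Put
$$H^*(\gamma)=\sup_{\tilde j}\operatorname{g.eff}(\tilde j;\gamma).$$

Section 2 bounds $H^*$ from above and shows that it vanishes for $\gamma\ge1/4$, that is, for $\delta\le\exp\{-1/(8\sigma^2)\}$. Section 3 finds the guaranteed efficiency of FPE and AIC for every $\gamma<1/4$. The lower bound there needs only (1.1), and Shibata's theorem is its limit as $\gamma\to0$. Section 4 constructs randomized selections which do strictly better. They determine $H^*$ exactly for $\gamma\le1/17$, and up to absolute constant factors for the remaining $\gamma<1/4$.

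## 2. Limits on the mean efficiency of any selection

The bounds of this section hold even for selections which use the value of $\sigma^2$. The number $1/4$ comes from the exponent $d^2/(8\sigma^2)$ of the error probability in testing two normal means at distance $d$.

**THEOREM 2.1.** *If $\gamma\ge1/4$, then $H^*(\gamma)=0$. If $0<\gamma<1/4$, then*
$$H^*(\gamma)\le\min\bigl\{1-2\sqrt{\gamma(1-\gamma)},\ 9\sqrt{1-4\gamma}\bigr\}.\tag{2.1}$$

PROOF. Let $\sigma=1$ and $m=\lfloor\sqrt n\rfloor$. Given finitely many points $a_j$ and $\theta_i$ of $\mathbb R^{m+1}$, let model $j$ have the single regressor $(\Lambda,a_j,0,\dots,0)$. Consider the means $\mu_i=(\Lambda,\theta_i,0,\dots,0)$, which we include as further columns of $X$. Under $\mu_i$,
$$b_j=\|a_j-\theta_i\|^2-\langle a_j-\theta_i,a_j\rangle^2/(\Lambda^2+\|a_j\|^2).$$
For large $\Lambda$, therefore,
$$\|a_j-\theta_i\|^2\le R_j\le\|a_j-\theta_i\|^2+1,\qquad L_j\ge\|a_j-\theta_i\|^2-1 .$$
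The only part of $y$ whose law depends on $i$ is a vector $Y\sim N(\theta_i,I)$. In both examples below $R^*=O(m)=o(n)$.

First fix $d>0$ and let $i,j$ range over $\{0,1\}^m$. Put $a_j=(dj,0)$ and $\theta_i=(di,h)$, where $h^2=2mz/\gamma$ and $z=\exp(-\gamma d^2/2)$. Then
$$S_n\le\{(1+z)\exp(-z)\}^m\to0,\qquad R^*\le h^2+1 .$$
When $i$ is uniformly distributed, any selection gets each coordinate of $i$ wrong with probability at least $\Phi(-d/2)$, where $\Phi$ is the standard normal distribution function. For some $i$ its risk is thus at least $h^2-1+md^2\Phi(-d/2)$. Hence
$$H^*(\gamma)\le\bigl\{1+\tfrac12\gamma d^2\,\Phi(-d/2)\exp(\gamma d^2/2)\bigr\}^{-1}.\tag{2.2}$$

Now use $\Phi(-x)\ge x(1+x^2)^{-1}\Phi'(x)$. If $\gamma\ge1/4$, the right side of (2.2) tends to zero as $d\to\infty$. Otherwise put $w=\sqrt{1-4\gamma}$, $d=2/w$ and $C=\{8\pi\exp(1)\}^{1/2}<9$. The expression in braces in (2.2) is at least
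$$1+\frac{1-w^2}{Cw(1+w^2)}\ge\frac1{Cw},$$
which gives the second bound in (2.1).

For the first bound we use orthogonal signals, a standard construction for such lower bounds. Let $1_j$ be the $j$th coordinate vector and fix $0<\rho<1$. For $1\le i,j\le m$ put $a_j=A1_j$ and $\theta_i=B1_i$, where $A>B>0$ are given by
$$B=\rho\sqrt{2\log m},\qquad A^2+B^2=2(\log m)/(\gamma\rho).$$
Then $S_n\le\exp\{-\gamma(A-B)^2/2\}+m^{1-1/\rho}\to0$. On the set $\{Y_i\le\sqrt{2\log m}\}$, the likelihood ratio of $N(\theta_i,I)$ to $N(0,I)$ is at most $m^{2\rho-\rho^2}$. Therefore
$$\frac1m\sum_i\Pr\nolimits_i(\tilde j=i)\le\Phi\{-(1-\rho)\sqrt{2\log m}\}+m^{-(1-\rho)^2}\to0 .$$
For some $i$, depending on $n$, it follows that
$$\operatorname{eff}(\tilde j)\le\frac{(A-B)^2}{A^2+B^2}+o(1)=1-2\sqrt{\gamma\rho^3(1-\gamma\rho^3)}+o(1).$$
Letting $\rho\to1$ completes the proof. ∎

## 3. Exact efficiency of the FPE procedure

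Let $\hat j$ minimize
$$(1+\alpha_j)\|y-P_jy\|^2,\qquad \alpha_j=(2k_j/n)\{1+o(1)\},\tag{3.1}$$
where $\alpha_j$ is a function of $k_j$ and $n$, and the $o(1)$ is uniform in $j$ under (1.1). FPE has $\alpha_j=2k_j/(n-k_j)$, and AIC has $\alpha_j=\exp(2k_j/n)-1$.

For $0<\gamma<1/4$ define
$$H_F(\gamma)=\max_{u>0}\ \frac1u\min\bigl\{u-u^2-\gamma,\ \ 1-u-\exp(\gamma-2u)\bigr\}.\tag{3.2}$$
The choice $u=1/2$ shows that $H_F(\gamma)>0$. A maximizer therefore lies in $(\gamma,1)$, and $H_F$ is continuous.

We shall use two elementary facts. Take $\sigma=1$ and put
$$D_j=\|Q_jy\|^2-\|e\|^2=b_j+2\langle Q_j\mu,e\rangle-\|P_je\|^2,\qquad C_j=D_j+2k_j .$$
Since $P_je$ and $Q_je$ are independent, for $u+q<1$ we have
$$2\log\mathrm E\exp\{(qL_j-uC_j)/2\}=-(u-u^2-q)b_j-\{2u+\log(1-u-q)\}k_j .\tag{3.3}$$
Next, if random variables $Z_j$ satisfy $\mathrm E\exp(Z_j)\le\exp(-\gamma R_j/2)$ for all $j$, Markov's inequality gives
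$$\Pr(\max_jZ_j>x)\le S_n\exp(-x),\qquad \mathrm E(\max_jZ_j)_+\le S_n.\tag{3.4}$$

**THEOREM 3.1.** *If (1.1) holds for some $0<\gamma<1/4$, then the selection (3.1) satisfies*
$$\operatorname{a.eff}(\hat j)\ge H_F(\gamma).$$
*The bound cannot be improved: $\operatorname{g.eff}(\hat j;\gamma)=H_F(\gamma)$.*

PROOF. Let $\sigma=1$ and $G=\|e\|^2-n$. The criterion (3.1) minus $\|e\|^2$ is
$$T_j=(1+\alpha_j)C_j+\{n\alpha_j-2k_j(1+\alpha_j)\}+\alpha_jG .\tag{3.5}$$
The term in braces is $o(1)k_j$ uniformly in $j$, so $\mathrm ET_{j^*}=\{1+o(1)\}R^*$. Put $G_1=(|G|-n^{3/4})_+$, for which $\mathrm EG_1\le n^{-9/4}\mathrm EG^4\to0$. There are constants $\eta_n\to0$ such that, for large $n$ and all $j$,
$$T_j\ge(1+\alpha_j)C_j-\eta_nk_j-G_1 .$$

Let $u$ be a maximizer in (3.2), and let $0<q<uH_F(\gamma)$. Then both $u-u^2-q$ and $2u+\log(1-u-q)$ exceed $\gamma$. Apply (3.3) with $u(1+\alpha_j)$ in place of $u$. By continuity, the variables
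$$Z_j=\tfrac12\{qL_j-u(1+\alpha_j)C_j+u\eta_nk_j\}$$
satisfy the hypothesis of (3.4) for large $n$. Since $T_{\hat j}\le T_{j^*}$,
$$q\,\mathrm EL_{\hat j}\le u\,\mathrm ET_{j^*}+u\,\mathrm EG_1+2S_n=\{u+o(1)\}R^* .$$
Letting $q\uparrow uH_F(\gamma)$ proves the inequality.

To prove sharpness, fix $0<\gamma'<\gamma$ and $\eta>0$, and write $H=H_F(\gamma')$. Let $q_1,q_2$ be the two concave functions in (3.2), taken at $\gamma'$, and let $u$ be a maximizer. The concave function $u'\mapsto\min\{q_1(u'),q_2(u')\}-Hu'$ attains its maximum, zero, at $u$. Hence for some $b\in[0,1]$,
$$bq_1(u)+(1-b)q_2(u)=Hu,\qquad bq_1'(u)+(1-b)q_2'(u)=H .$$
With $x=\exp(2u-\gamma')>1$ and $k=(1-b)/x$, these relations give
$$b+kx=1,\qquad b(1-2u)+k(2-x)=H,\qquad bu^2+k(x-1-\log x)=\gamma'(b+k).\tag{3.6}$$

Let $m=\lfloor\sqrt{\log n}\rfloor$ and
$$M_1=\lceil\exp(mbu^2/2)\rceil,\qquad M_2=\lceil\exp\{mk(x-1-\log x)/2\}\rceil .$$
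For large $n$ we can choose coordinate vectors $1_0,1_1,\dots,1_{M_1}$ in $\mathbb R^n$, together with $M_2$ blocks of $\lceil mk\rceil$ coordinate vectors and one block of $\lceil m(H+\eta)\rceil$, all disjoint. Let $\mu=m\sqrt{mb}\,1_0$. Model $(i,l)$ consists of the regressor $(1-m^{-2})^{1/2}1_0+m^{-1}1_i$ and the $l$th block, for $1\le i\le M_1$ and $1\le l\le M_2$. Model $0$ consists of $1_0$ and the last block.

Each model $(i,l)$ has $b_{(i,l)}=mb$ and risk at least $m(b+k)$. By (3.6) there are at most $4\exp\{\gamma'm(b+k)/2\}$ of them. Also $R_0=m(H+\eta)+O(1)$. Thus (1.1) holds and $R^*=o(n)$.

Let $\chi_l$ be the sum of the squared errors in block $l$. Uniformly in $(i,l)$,
$$C_{(i,l)}=mb-2\sqrt{mb}\,e_i+2mk-\chi_l+O_p(1).$$
The normal tail bounds and Cramér's theorem for $\chi^2$ variables give
$$\max_ie_i=u\sqrt{mb}+o_p(\sqrt m),\qquad \max_l\chi_l=mkx+o_p(m).$$
The models $(i,l)$ have equal dimension, so the one preferred by (3.1) minimizes $C_{(i,l)}$, and its $l$ maximizes $\chi_l$. By (3.5) and (3.6), it has $T_{(i,l)}=mH+o_p(m)$ and loss at least $m+o_p(m)$. On the other hand, $T_0=m(H+\eta)+o_p(m)$.

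Consequently model $0$ is rejected with probability tending to one, and $\operatorname{eff}(\hat j)\le H+\eta+o(1)$. Let $\eta\to0$ and $\gamma'\uparrow\gamma$. ∎

Maximizing the two terms of (3.2) separately gives
$$H_F(\gamma)\le\min\{1-2\sqrt\gamma,\ (2-x)/x\},\qquad x-1-\log x=\gamma,\quad x>1.\tag{3.7}$$
The separate maximizers are $u=\sqrt\gamma$ and $u=(x-1)/2$. Comparing the two terms at these points shows that $H_F=1-2\sqrt\gamma$ near $\gamma=1/4$, and that
$$H_F=(2-x)/x=1-2\sqrt{2\gamma}+O(\gamma)$$
near $\gamma=0$. If (1.1) holds for every $\gamma$, we obtain $\operatorname{a.eff}(\hat j)\ge1$. With the reverse inequality in Theorem 2.1 of [16], this is Shibata's theorem.

## 4. A selection with higher efficiency

The selection of this section has three ingredients. The first is exponential weighting, analysed through Stein's identity [17] as in Leung and Barron [10]. The second is an average along a path on which both the temperature and the noise level vary. It is akin to progressive mixtures (Catoni [7]) and to the differentiation in the noise level of Guo, Shamai and Verdú [9]. The third converts a mixture into a selection, by a quadratic programme of the kind used in $Q$-aggregation (Dai, Rigollet and Zhang [8]).

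Call $(s,t,\Psi)$ *admissible* if $0<s<t\le1-s$ and one of the following holds on $[s,t]$:

(A) $\Psi(u)=1$;

(B) $\Psi(u)=\min\{1,\,9(1-s/u)^2\}$, with $t\le1/4$ and $15s^2\le t^2$.

For $s\le u\le t$ put
$$c(u)=\max(u^2,\,u-t+t^2),\qquad v(u)=c(u)/u^2,$$
$$a(u)=u-c(u)-(s-s^2),\qquad \kappa(u)=uv(u)+s+\int_s^uv .$$
The functions $a$ and $c$ are nondecreasing, $a(s)=0$ and $v(t)=1$. For $u\le\min(t,1-t)$ we have $v=1$ and $\kappa=2u$, and beyond that point $a$ is constant. Put $\nu=\int_s^t(c\Psi)'=t^2-s^2\Psi(s)$.

Choose a working variance $\tau^2$ and measure $y$ in units of $\tau$. Draw $z\sim N(0,I_n)$ independently, and let $y_u=y+\sqrt{v(u)-1}\,z$. Define probabilities $p_j(u)$ and vectors $f_u$ and $g$ by
$$p_j(u)\propto\exp\bigl[-\tfrac12\{u\|Q_jy_u\|^2+\kappa(u)k_j\}\bigr],$$
$$f_u=\sum_jp_j(u)P_jy_u,\qquad g=\frac1\nu\int_s^tf_u\,(c\Psi)'\,du .$$
Let $\lambda$ be the probability vector of least norm among those minimizing
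$$\sum_j\lambda_j\|P_jy-g\|^2+t\Bigl\|\sum_j\lambda_jP_jy-g\Bigr\|^2 .\tag{4.1}$$
The selection $\check j$ takes the value $j$ with probability proportional to
$$\int_s^tp_j(u)(a\Psi)'\,du+\frac{t\nu}{1+t}\lambda_j .\tag{4.2}$$

**THEOREM 4.1.** *Let $(s,t,\Psi)$ be admissible, and let $\tau$ be nonrandom with $\sigma^2\le\tau^2\le3\sigma^2/2$. For any $n$, if*
$$\sum_{j\in J_n}\exp\{-(s-s^2)R_j/(2\tau^2)\}\le1,\tag{4.3}$$
*then $\operatorname{eff}(\check j)\ge H(s,t,\Psi)/(2\tau^2/\sigma^2-1)$, where*
$$H(s,t,\Psi)=\frac{a(t)+t\nu/(1+t)}{t+t\nu/(1-t^2)}=\begin{cases}\dfrac{(t-s)(1-t)}{t(1+s)}&\text{in case (A)},\\[3mm]1-t-(s-s^2)\dfrac{1-t^2}{t}&\text{in case (B)}.\end{cases}$$

PROOF. Let $\tau=1$, so that $2/3\le\sigma^2\le1$, and write $\gamma=s-s^2$ in this proof. For a random vector $f$, let $\operatorname{Var}f=\mathrm E\|f-\mathrm Ef\|^2$. Put $D_j(x)=\|Q_jx\|^2-\|x-\mu\|^2$ and
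$$F(u)=-2\,\mathrm E\log\sum_j\exp\bigl[-\tfrac12\{uD_j(y_u)+\kappa(u)k_j\}\bigr],$$
$$r(u)=\mathrm E\sum_jp_j(u)\|P_jy_u-\mu\|^2,\qquad B(u)=\|\mathrm Ef_u-\mu\|^2,\qquad W(u)=\operatorname{Var}f_u .$$

*Step 1: the derivative of $F$.* The vector $y_u$ has law $N(\mu,\omega I)$, where $\omega=v-1+\sigma^2\le v$. The Jacobian of $f_u$ with respect to $y_u$ is
$$\sum_jp_jP_j+u\sum_jp_j(P_jy_u-f_u)(P_jy_u-f_u)^{\top},\tag{4.4}$$
which is nonnegative definite. Its expected trace is $K+uV$, where $K=\mathrm E\sum_jp_jk_j$ and $V=r-B-W\ge0$.

Regard $F$ as a function of the three variables $u,\kappa,\omega$. The integrand and its derivatives grow polynomially, so we may differentiate under the expectation. We have
$$D_j(x)=\|P_jx-\mu\|^2-2\langle x-\mu,P_jx-\mu\rangle,\qquad \nabla D_j(x)=-2(P_jx-\mu).$$
Stein's identity $\mathrm E\langle y_u-\mu,f_u\rangle=\omega\,\mathrm E\operatorname{div}f_u$ and the heat equation therefore give
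$$\partial_uF=r-2\omega(K+uV),\qquad \partial_\kappa F=K,\qquad \partial_\omega F=-u(K+uV).$$
Along the path, $\omega'=v'$ and $\kappa'=2v+uv'$. Hence, except at one point at most,
$$F'=r-(2u\omega+u^2v')V+2(v-\omega)K\ge r-c'V=a'r+c'(B+W).\tag{4.5}$$

*Step 2: the use of (4.3).* We claim that
$$F(u)\ge a(u)r(u)+c(u)B(u)\tag{4.6}$$
for $u=s$, and in case (B) for all $s\le u\le3s/2$. At these points $y_u=y$ and $\kappa=2u$, and moreover
$$(1-u)^2+\gamma\ge\exp(\gamma-2u).\tag{4.7}$$
For $u=s$ this reads $1-s\ge\exp(-s-s^2)$, which holds for $s\le1/2$. In case (B) we have $s<0.07$, so $x=2u-\gamma$ lies in $[0,\sqrt2u]$. Thus $\exp(-x)\le1-x+x^2/2\le1-x+u^2$, which is (4.7).

Put $h=\mathrm Ef_u-\mu$, $q=u-u^2\sigma^2-\gamma$, $C_j=D_j(y)+2k_j$ and
$$Y_j=qL_j+u^2\sigma^2\{2\langle P_jy-\mu,h\rangle-\|h\|^2\}-2u\langle e,h\rangle .$$
Jensen's inequality, applied first to $p(u)$ and then to the expectation, yields
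$$qr+u^2\sigma^2B=\mathrm E\sum_jp_jY_j\le F(u)+2\log\sum_j\mathrm E\exp\{(Y_j-uC_j)/2\}.\tag{4.8}$$
The random part of $Y_j-uC_j$ is
$$-2u\langle Q_je,\mu+h\rangle+(q+u)\|P_je\|^2-2u(1-u\sigma^2)\langle P_je,h\rangle .$$
Let $\Delta=1-\sigma^2(q+u)=(1-u\sigma^2)^2+\gamma\sigma^2$. Integrating over $Q_je$ and $P_je$ separately gives
$$2\log\mathrm E\exp\{(Y_j-uC_j)/2\}=-\gamma b_j-(2u+\log\Delta)k_j-\frac{\gamma u^2\sigma^4}{\Delta}\|P_jh\|^2 .$$
Since $\sigma^2\le1$ and $\gamma\le u-u^2$, we have $\Delta\ge(1-u)^2+\gamma$. By (4.7) the last display is at most $-\gamma(b_j+k_j)\le-\gamma R_j$. By (4.3), the logarithm in (4.8) is then nonpositive. Finally, $r\ge B$ implies $qr+u^2\sigma^2B\ge(u-u^2-\gamma)r+u^2B$. This proves (4.6).

*Step 3: integration.* By (4.6), $F(s)\ge0$. Integrate $(\Psi F)'$ using (4.5), and using (4.6) where $\Psi'\ne0$. The result is
$$F(t)\ge\int_s^t(a\Psi)'r+\int_s^t(c\Psi)'B+\int_s^t\Psi c'W .$$
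By convexity the second integral is at least $\nu\|\mathrm Eg-\mu\|^2$. By the Schwarz inequality the third is at least $\nu^2(\operatorname{Var}g)/I$, where
$$I=\int_s^t\frac{\{(c\Psi)'\}^2}{\Psi c'} .$$
In case (A), $I=\nu$. In case (B), $I=t^2+9s^2\le8\nu/5$. In both cases $I\le2\nu/(1+t)$. Hence
$$F(t)\ge\int_s^t(a\Psi)'r+\nu\Gamma,\qquad \Gamma=\|\mathrm Eg-\mu\|^2+\tfrac12(1+t)\operatorname{Var}g .\tag{4.9}$$

Keeping only the term $j^*$ in the sum defining $F$ gives
$$F(t)\le t\{R^*+2(1-\sigma^2)k^*\}+\psi k^*\le t(2/\sigma^2-1)R^*+\psi k^*,\tag{4.10}$$
where $\psi=\int_s^t(v-1)$. If $t\le1/2$, then $\psi=0$. Otherwise
$$\psi=\log\frac t{1-t}-2(2t-1)=\int_{1/2}^t\frac{(2u-1)^2}{u(1-u)}\,du\le\frac{(2t-1)^3}{3(1-t)},$$
and both $\nu$ and $t^2$ are at least $2t-1$. Since $\sigma^2\ge2/3$, in either case
$$\psi\le\frac{\nu t^2\sigma^2}{2(1-t)}.\tag{4.11}$$

*Step 4: the risk of $\lambda$.* Write $x_j=P_jy-g$, $\bar x=\sum_j\lambda_jx_j$, $\theta=\mu-g$ and $\zeta=tx_{j^*}-\theta$. The derivative of (4.1) in the direction of the vertex $j^*$ is nonnegative, that is,
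$$\sum_j\lambda_j\|x_j\|^2+2t\|\bar x\|^2\le\|x_{j^*}\|^2+2t\langle x_{j^*},\bar x\rangle .$$
Consequently
$$\sum_j\lambda_jL_j\le\|x_{j^*}\|^2+\|\theta\|^2+2\langle\bar x,\zeta\rangle-2t\|\bar x\|^2\le\|x_{j^*}\|^2+\|\theta\|^2+\frac{\|\zeta\|^2}{2t}.$$
Eliminate $\|x_{j^*}\|^2$ by the identity $\|\zeta\|^2=tL_{j^*}+(1-t)\|\theta\|^2-t(1-t)\|x_{j^*}\|^2$. We obtain
$$\sum_j\lambda_jL_j\le\frac{L_{j^*}}{1-t}+\frac{1+t}t\Bigl\{\|g-\mu\|^2-\frac{\|\zeta\|^2}{2(1-t)}\Bigr\}.$$
Here $\zeta=tP_{j^*}y+(1-t)g-\mu$. By Stein's identity and (4.4),
$$\mathrm E\langle P_{j^*}e,g\rangle=\sigma^2\,\mathrm E\operatorname{tr}(P_{j^*}\,\partial g/\partial y)\ge0 .$$
Thus $\mathrm E\|\zeta\|^2\ge\operatorname{Var}\zeta\ge t^2\sigma^2k^*+(1-t)^2\operatorname{Var}g$. Together with (4.11), this gives
$$\frac{t\nu}{1+t}\,\mathrm E\sum_j\lambda_jL_j\le\frac{t\nu}{1-t^2}R^*+\nu\Gamma-\psi k^* .\tag{4.12}$$

The weights (4.2) sum to $a(t)+t\nu/(1+t)$, and $y_u=y$ wherever $(a\Psi)'>0$. Combining (4.9), (4.10) and (4.12), we get
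$$\Bigl\{a(t)+\frac{t\nu}{1+t}\Bigr\}\mathrm EL_{\check j}\le(2/\sigma^2-1)\Bigl\{t+\frac{t\nu}{1-t^2}\Bigr\}R^*,$$
as required. ∎

We now choose the parameters. Given $0<\gamma<1/4$, let $w=\sqrt{1-4\gamma}$ and $s=(1-w)/2$, so that $s-s^2=\gamma$. For $\gamma\le1/17$, use case (B) with $t=\sqrt{\gamma/(1-\gamma)}\le1/4$. This is admissible, because $s<0.063$ and $s^2/t^2=s+s^3/(1-s)<1/15$. For larger $\gamma$, use case (A) with $t=\min(\sqrt s,1-s)$. The resulting value of $H(s,t,\Psi)$ is
$$H_0(\gamma)=\begin{cases}1-2\sqrt{\gamma(1-\gamma)},&\gamma\le1/17,\\ (1-\sqrt s)^2/(1+s),&\gamma>1/17,\ \ s+\sqrt s\le1,\\ sw/(1-s^2),&s+\sqrt s>1.\end{cases}\tag{4.13}$$
Each of these choices is a limit of admissible triples which satisfy $s-s^2>\gamma$ and all the inequalities of admissibility strictly.

Neither $\sigma$ nor $\gamma$ need be known. Fix an integer $N\ge14$, put $\alpha=1/N$, and define $\check j_N$ as follows. Step (ii) is the sample splitting by randomization of Nemirovski [13].

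(i) Let $j_0$ minimize $\|Q_jy\|$, and let $\rho$ be the minimum. Put $\tau^2=(1+\alpha\xi)\rho^2/n$, with an independent $\xi$ uniform on $[1,2]$.

(ii) With an independent $z'\sim N(0,I_n)$, form $y^{(1)}=y+\alpha\tau z'$ and $y^{(2)}=y-\tau z'/\alpha$.

(iii) For every admissible triple in which $s$ and $t$ are multiples of $\alpha$, apply $\check j$ to $y^{(1)}$ with working variance $(1+\alpha^2)\tau^2$. This gives at most $N^2$ candidates. Let $j'$ be the candidate minimizing $\|y^{(2)}-P_jy^{(1)}\|$.

(iv) Select $j'$ if $\|P_{j'}y-P_{j_0}y\|\le\rho$, and $j_0$ otherwise.

**THEOREM 4.2.** *For every $0<\gamma<1/4$,*
$$\liminf_{N\to\infty}\operatorname{g.eff}(\check j_N;\gamma)\ge H_0(\gamma).$$

PROOF. Let $\sigma=1$, and assume (1.1) and $R^*=o(n)$. Fix a large $N$. Let $H_N$ be the largest $H(s,t,\Psi)$ among the triples of step (iii) with $s-s^2\ge\gamma(1+\alpha^2)(1+3\alpha)$. By the remark after (4.13), $\liminf H_N\ge H_0(\gamma)$. The constants in $O(\alpha)$ below are absolute.

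Suppose first that steps (ii) and (iii) use a nonrandom $\tau^2\in[1,1+3\alpha]$. Put $e^{(l)}=y^{(l)}-\mu$, $d_j=P_jy^{(1)}-\mu$ and $L_j'=\|d_j\|^2$. The coordinates of $e^{(1)}$ have variance $\sigma_1^2=1+\alpha^2\tau^2$, and $R_j\le\mathrm EL_j'\le\sigma_1^2R_j$. Once $S_n\le1$, Theorem 4.1 shows that the candidate $j''$ from the triple defining $H_N$ satisfies
$$\mathrm EL'_{j''}\le\{1+O(\alpha)\}R^*/H_N .$$

We may write $e^{(2)}=-\phi e^{(1)}+e^{(3)}$, where $\phi=(\tau^2-1)/\sigma_1^2\in[0,3\alpha]$. The normal vector $e^{(3)}$ is independent of $y^{(1)}$ and of the candidates, and has independent coordinates of variance at most $2N^2$. Then
$$\|y^{(2)}-P_jy^{(1)}\|^2-\|e^{(2)}\|^2=L_j'+2\phi\langle e^{(1)},d_j\rangle-2\langle e^{(3)},d_j\rangle .$$
Now $\langle e^{(1)},d_j\rangle=\|P_je^{(1)}\|^2-\langle e^{(1)},Q_j\mu\rangle$, and
$$\mathrm E\exp\{\pm\langle e^{(1)},Q_j\mu\rangle-L_j'\}=\exp\{-(1-\sigma_1^2/2)b_j\}(1+2\sigma_1^2)^{-k_j/2}\le\exp(-R_j/8).$$
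By (3.4), $|\langle e^{(1)},d_j\rangle|\le2L_j'+U_1$ for all $j$, with $\mathrm EU_1\le2S_n$.

For the candidates, $2|\langle e^{(3)},d_j\rangle|\le\alpha L_j'+U_2$, where $U_2=N\sum\langle e^{(3)},d_j\rangle^2/\|d_j\|^2$ is summed over the candidates with $d_j\ne0$. Here $\mathrm EU_2\le2N^5$. Thus
$$(1-13\alpha)L'_{j'}\le(1+13\alpha)L'_{j''}+12\alpha U_1+2U_2 .$$

To return to the fit from $y$, note that $L_j\le(1+\alpha)L_j'+2\alpha\|P_jz'\|^2$, while
$$\mathrm E\exp(\|P_jz'\|^2/4-L_j)=\exp(-b_j)(2/3)^{k_j/2}\le\exp(-R_j/8).$$
By (3.4), $(1-8\alpha)L_j\le(1+\alpha)L_j'+8\alpha U_3$ for all $j$, with $\mathrm EU_3\le S_n$. Since $R^*\to\infty$, we conclude that, uniformly in $\tau^2\in[1,1+3\alpha]$,
$$\mathrm EL_{j'}\le\{1+O(\alpha)+o(1)\}R^*/H_N .\tag{4.14}$$

It remains to treat the random $\tau$ of step (i). Put $q=1/4-\gamma$ and $K_n=\max_jk_j$. By (3.3) with $u=1/2$, the variables $Z_j=(qL_j-C_j/2-k_j)/2$ satisfy the hypothesis of (3.4). Let $U=(\max_jZ_j)_+$. For a standard normal variable $Z$ we have $D_{j_0}\le D_{j^*}\le2R^*+Z^2$. Therefore
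$$-4K_n-4U\le\rho^2-\|e\|^2\le2R^*+Z^2,\qquad qL_{j_0}\le R^*+Z^2/2+2K_n+2U .$$
It follows that $\rho^2$ and $L_{j_0}$ have second moments $O(n^2)$. Moreover, for some constants $\eta_n\to0$, the event
$$\mathcal A=\{|\rho^2/n-1|\le\eta_n,\ L_{j_0}\le\rho^2/4\}$$
has probability $1-O(n^{-2})$. Indeed, for large $n$ it suffices that $U$, $Z^2$ and $|\|e\|^2-n|$ be at most $n^{3/4}$.

Step (iv) keeps the loss below $2L_{j_0}+2\rho^2$. By the Schwarz inequality, the complement of $\mathcal A$ therefore contributes $O(1)$ to the risk. On $\mathcal A$, step (iv) replaces $j'$ only when $L_{j'}>\rho^2/4\ge L_{j_0}$, so it cannot increase the loss.

Given $y\in\mathcal A$, the density of $\tau^2$ is at most $1/\{\alpha(1-\eta_n)\}$. It is supported in the nonrandom interval $[(1+\alpha)(1-\eta_n),(1+2\alpha)(1+\eta_n)]$, which has length $\alpha+o(1)$ and eventually lies in $[1,1+3\alpha]$. Integrating (4.14) over this interval gives $\operatorname{a.eff}(\check j_N)\ge H_N/\{1+O(\alpha)\}$. This bound does not depend on the sequence $(X,\beta,J_n)$, and the theorem follows. ∎

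**COROLLARY 4.1.** *For $0<\gamma\le1/17$,*
$$H^*(\gamma)=1-2\sqrt{\gamma(1-\gamma)} .$$
*For all $0<\gamma<1/4$,*
$$\tfrac13\sqrt{1-4\gamma}\le H^*(\gamma)\le9\sqrt{1-4\gamma},\qquad H^*(\gamma)>H_F(\gamma).$$

PROOF. By Theorems 2.1 and 4.2 and by (3.7), it suffices to show that $H_0\ge w/3$ and $H_0>1-2\sqrt\gamma$. Both are clear in the first line of (4.13).

In the second line put $t=\sqrt s$. The first inequality becomes $t^4+2t^2-3t+1\ge0$, which follows from $t^4\ge t/2-3/16$. The second becomes $t^2+t^4<1$, which follows from $t+t^2\le1$.

In the third line $s>1/3$ and $w<1/3$, so that $H_0>w/3>w^2>1-2\sqrt\gamma$. ∎

Table 1 gives some values computed from (3.2), (4.13) and (2.1).

**Table 1. Guaranteed efficiencies**

| $\gamma$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.24 | $\ge0.25$ |
|---|---|---|---|---|---|---|
| FPE and AIC (exact) | 0.742 | 0.481 | 0.319 | 0.106 | 0.020 | 0 |
| Lower bound for $H^*$ | 0.801 | 0.564 | 0.397 | 0.176 | 0.095 | 0 |
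| Upper bound for $H^*$ | 0.801 | 0.564 | 0.400 | 0.200 | 0.146 | 0 |

FPE retains a positive guaranteed efficiency exactly as long as some selection does, but it is not optimal at any $\gamma$ in $(0,1/4)$. As $\gamma\to0$, its deficiency $1-H_F$ is asymptotically $\sqrt2$ times the least possible. As $\gamma\uparrow1/4$, the ratio $H_F/H^*$ tends to zero. These are worst-case comparisons, and do not say that FPE is inferior for every design. The exact value of $H^*(\gamma)$ for $1/17<\gamma<1/4$ remains open.
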